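# No continuous weight function makes Nash-type ascent converge on all standard quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze (2002) proposed ascent methods for Standard Quadratic Problems (StQPs) which combine exact line search with a direction built from a weight function $\varphi$. We ask whether some $\varphi$ makes the iterates converge on every instance. For continuous $\varphi$ the answer is no, and a single concave StQP in six variables shows this for all of them. On it, every continuous $\varphi$ has uncountably many interior starting points with non-convergent iterates, and others from which convergence is arbitrarily slow. If the instance may depend on $\varphi$ and need not be concave, convergence can fail from the barycentre and from all but a fraction $28/n$ of the simplex, for any number $n\ge29$ of variables. The discontinuous truncated sign function fails from an open set on a non-concave instance in five variables. All these instances have a continuum of solutions.

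**Key words:** Ascent directions, Convergence of iterates, Exact line search, Replicator dynamics

## 1. Introduction

A Standard Quadratic Problem (StQP) has the form

$$\max\{f(x)=x^\top Ax : x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n: x\ge 0,\ e^\top x=1\},$$

where $A$ is symmetric and $e=e_1+\dots+e_n$ is the sum of the standard basis vectors.

To solve StQPs locally, and to evaluate d.c. bounds within branch-and-bound, Bomze (2002) introduced a class of ascent methods with a free parameter, the weight function $\varphi$. His examples are the powers $[t_+]^\beta$ with $\beta>0$, the smooth function equal to $\exp(-1/t)$ for $t>0$, and the truncated sign function. He noted that convergence of the whole sequence is not guaranteed, in contrast to the replicator dynamics which inspired the class. Since $\varphi$ is at our disposal, it is natural to ask:

*Is there a weight function for which the iterates converge on every StQP, or at least on every concave one?*

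We show that there is no continuous one, however smooth and whether monotone or not. The counterexample is the same for all continuous $\varphi$. It asks for the point nearest to the origin in the convex hull of six points of $\mathbb R^3$, so it is of the type solved in Bomze's bounding step.

The paper is arranged as follows. Section 2 recalls the method and related results. Section 3 treats the concave instance. Its main point is that the order in which the iterates visit four small regions can be prescribed, whatever the continuous function $\varphi$. Section 4 turns one bad trajectory into an instance on which most starting points are bad. Section 5 deals with the truncated sign function.

## 2. The ascent iteration and earlier convergence results

A *weight function* is a map $\varphi:\mathbb R\to\mathbb R$ which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Put

$$r_i(x)=[Ax]_i-x^\top Ax,\qquad\text{so that}\quad x^\top r(x)=0\ \text{ on }\Delta .$$

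The Karush/Kuhn/Tucker (KKT) points are those with $r(x)\le0$. At any other $x\in\Delta$ define $p=p(x)\in\Delta$ by

$$p_i=\frac{\varphi(r_i(x))}{\sum_j\varphi(r_j(x))}.$$

Bomze's direction is a positive multiple of $p-x$. The next iterate $x^+$ maximizes $f$ over the feasible part of the ray $\{x+t(p-x):t\ge0\}$. We write $x^{\nu+1}=(x^\nu)^+$. For $\varphi(t)=t_+$ the direction goes back to Brown and von Neumann (1950) and Nash (1951).

If $\varphi$ is continuous, every accumulation point is a KKT point. If, in addition, distinct KKT points have distinct objective values, the sequence converges (Bomze, 2002, Theorem 3 and Proposition 4). A counterexample must therefore be degenerate. The replicator dynamics need no such assumption (Losert and Akin, 1983).

For analytic objectives, Absil et al. (2005) obtain convergence of iterates under an angle condition. Such a condition fails when a method zigzags towards a boundary solution, as the Frank–Wolfe method does (Canon and Cullum, 1968). The closest negative result is due to Bolte et al. (2024), who show that Frank–Wolfe iterates need not converge, even with exact line search. Their objectives are smooth convex functions interpolated from infinitely many polygons which are fitted to the intended trajectory. Here the objective is quadratic, and it has to be chosen without knowing the directions, because these depend on $\varphi$.

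We use the line search through the following observation.

LEMMA 1. *Let $x\in\Delta$ be no KKT point, and let $y=x+t(p-x)$ with $0<t<1$. If $p^\top r(y)=0$, then $x^+=y$.*

*Proof.* Along the ray, $f$ is quadratic. Its slope is $2p^\top r(x)>0$ at $x$ and $2p^\top r(y)/(1-t)=0$ at $y$. Hence $y$ is its unique maximizer. □

## 3. One concave instance for all continuous weight functions

### 3.1. THE INSTANCE IN RESCALED COORDINATES

For a large integer $K$ let

$$L=[\ell_1,\dots,\ell_6]=\begin{bmatrix}-1&K&0&K^2&K^3&0\\-1&0&K&4K^2&2K^3&0\end{bmatrix},\qquad A=-L^\top L-(e+e_6)(e+e_6)^\top. \tag{1}$$

Then $A$ is negative-semidefinite, and $f(x)=-\|Lx\|^2-(1+x_6)^2$ on $\Delta$. The optimal value is $-1$, attained exactly where $x_6=0$ and $Lx=0$.

For $x\in\Delta$ with $x_6>0$ put

$$N=1/x_6,\qquad w=NLx\in\mathbb R^2,\qquad g=1+\frac{1+\|w\|^2}{N}.$$

A direct calculation gives

$$\rho_j:=Nr_j(x)=g-\ell_j^\top w\quad(j\le5),\qquad r_6(x)=\frac{1+\|w\|^2}{N^2}-1. \tag{2}$$

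For large $N$, a step is nearly the projection of $w$ onto a weighted average of the violated inequalities in the inconsistent system $\ell_j^\top w\ge1$, $j\le 5$. This resembles the relaxation method of Agmon (1954). The iterate $x^\nu$ is a weighted average of $x^0$ and all earlier targets $p$. We shall make this average oscillate.

Throughout this section $\varphi$ is a continuous weight function. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are absolute as well. We take $K$ sufficiently large. Neither these constants nor the lower bounds required of $K$ depend on $\varphi$.

### 3.2. WINDOWS AND SINGLE STEPS

Let $\delta=K^{-1/2}$. For $i=2,\dots,5$ we use the following unit vectors $u_i\perp\ell_i$, their polar angles $\theta_i$, bounds $b_i$, and index sets $I_i$:

| $i$ | $u_i$ | $\theta_i$ | $b_i$ | $I_i$ |
|---|---|---|---|---|
| 2 | $(0,1)$ | $\pi/2$ | $0.2$ | $\{1,2\}$ |
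| 3 | $(1,0)$ | $0$ | $0.2$ | $\{1,3\}$ |
| 4 | $(4,-1)/\sqrt{17}$ | $\approx-14.04^\circ$ | $0.15$ | $\{1,3,4\}$ |
| 5 | $(2,-1)/\sqrt5$ | $\approx-26.57^\circ$ | $0.11$ | $\{1,3,4,5\}$ |

For $j\le5$ and $j\ne i$, the product $u_i^\top\ell_j$ is negative if $j\in I_i$ and positive otherwise. Define the *sectors* $S_i$ and the *windows* $W_i$ by

$$S_i=\{x\in\Delta:\ K\le N<\infty,\ |\arg w-\theta_i|\le\delta,\ |\log\|w\||\le b_i\},\qquad W_i=\{x\in S_i: r_i(x)\ge0\}.$$

By (2), on $S_i$ we have

$$r_j>0\ \text{ for } j\in I_i\setminus\{i\},\qquad r_j<0\ \text{ for } j\notin I_i, \tag{3}$$

$$\rho_i=O(\delta\|\ell_i\|),\qquad \rho_j=O(\|\ell_i\|/K)\ \text{ for } j\in I_i\setminus\{i\}. \tag{4}$$

The *outer side* of $S_i$ is given by $\arg w=\theta_i-\delta$ if $i\ge3$, and by $\arg w=\theta_2+\delta$ if $i=2$. There $\rho_i\ge\delta\|\ell_i\|/2$. On the opposite side of $S_i$ we have $\rho_i<0$.

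By (3), at any $x\in W_i$ the target $p$ is supported in $I_i$ and has $p_1>0$. Write $\ell=Lp$, and mark quantities evaluated at $x^+$ by a plus sign.

LEMMA 2. *The map $x\mapsto x^+$ is continuous on $W_i$. There is $T>0$ such that*

$$x^+=\frac{Nx+Tp}{N+T},\qquad N^+=N+T,\qquad w^+=w+T\ell,\qquad p^\top r(x^+)=0 .$$

*Moreover, $T\le C_0$ for an absolute constant $C_0$, and*

$$\|\ell\|\ge c\sum_jp_j\|\ell_j\|,\qquad T\|\ell\|=O\Big(\sum_jp_j\rho_j/\|\ell\|\Big)=O(1),\qquad T(1-p_1)=O(1/K), \tag{5}$$

$$(w^+-w)^\top w^+=Tg^+,\qquad 1<g^+=1+O(1/K). \tag{6}$$

*Proof.* Let $m=(1,-2)$ if $i=2$, and $m=(-3,2)$ otherwise. Then $m^\top\ell_j\ge\|\ell_j\|/3$ for all $j\in I_i$. This gives the first estimate in (5), and in particular $\|\ell\|\ge c$.

At the point $(Nx+Tp)/(N+T)$, the equation $p^\top r=0$ reads $\ell^\top w^+=g^+$. After multiplication by $N+T$ the terms in $T^2$ cancel, and we find

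$$T=\frac{g-\ell^\top w}{\|\ell\|^2-(1+\ell^\top w)/N}.$$

The numerator equals $\sum_jp_j\rho_j$; it is positive and $O(\|\ell\|)$. The denominator equals $(1+O(1/K))\|\ell\|^2$. So $T>0$, Lemma 1 applies, and $T$ depends continuously on $x$.

This also proves the second estimate in (5) and $T=O(1)$. It follows that $T\sum_jp_j\|\ell_j\|=O(1)$. Since $\|\ell_j\|\ge K$ for $2\le j\le5$, the third estimate holds. Finally, $w^+=O(1)$, and (6) is the equation $\ell^\top w^+=g^+$ multiplied by $T$. □

We shall use five *transitions* between windows:

$$2\to3,\qquad 3\to2,\qquad 2\to5,\qquad 5\to4,\qquad 4\to3 .$$

The next lemma shows that along these only the polar angle needs attention.

LEMMA 3. *Let $i\to j$ be a transition, let $x\in W_i$, and suppose $|\arg w^+-\theta_j|\le\delta$. Then $x^+\in S_j$. Further, $T\ge4/5$ if $i\in\{2,3\}$, and $T(p_4+p_5)\ge cK^{-3}$ if $i=5$.*

*Proof.* Clearly $N^+\ge K$. Put $a=\|w\|$ and $y=\|w^+\|$.

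Let first $i\in\{2,3\}$. Since $u_i^\top\ell_1=-1$ and $u_i^\top\ell_i=0$, we have $(w^+-w)^\top u_i=-Tp_1=-T+O(1/K)$. Adding (6) yields

$$(w^+-w)^\top(w^++u_i)=O(1/K).$$

Now $w=au_i+O(\delta)$, $w^+=yu_j+O(\delta)$, and $s:=-u_i^\top u_j\in\{0,1/\sqrt5\}$. Hence

$$y^2+s(a-1)y-a=O(\delta).$$

The polynomial on the left has the value $(1-s)(1-a)$ at $y=1$ and the value $s(a-1)\sqrt a$ at $y=\sqrt a$. So its positive root lies between $1$ and $\sqrt a$, and its other root is at most $-c$. Thus $|\log y|\le0.1+O(\delta)\le b_j$. By (6),

$$Tg^+=y^2+say+O(\delta)\ge\exp(-0.2)-O(\delta),$$

and therefore $T\ge4/5$.

Now let $i\in\{4,5\}$, so that $j=i-1$. The angles which $w^+$ forms with $w$ and with $u_i$ both lie between $12^\circ$ and $15^\circ$. From (6) we get $y>a\cos15^\circ$. From $u_i^\top\ell\le0$ we get $y\cos15^\circ\le u_i^\top w^+\le u_i^\top w\le a$. Hence $|\log y-\log a|<0.04$, and $|\log y|\le b_j$.

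Finally let $i=5$ and $d=w^+-w$. Then $\|d\|\ge a\sin12^\circ$. As $d$ lies in the cone spanned by $\ell_5$ and $\ell_1$, its polar angle is between $63^\circ$ and $225^\circ$. As $d^\top w^+>0$, this angle is below $77^\circ$. So the first coordinate of $d$ is at least $c$. That coordinate equals $T(-p_1+K^2p_4+K^3p_5)$, which is at most $K^3T(p_4+p_5)$. □

### 3.3. PRESCRIBING THE ITINERARY

A *crossing* of $W_i$ is a continuous path in $W_i$ with one end on the outer side of $S_i$ and with $r_i=0$ at the other end. Call it *balanced* if $\max N\le\Lambda\min N$ along the path, where $\Lambda=\max\{2,4C_0\}$.

We show that one step stretches a balanced crossing over the next window. Stretching along paths is a known tool for topological horseshoes (Kennedy and Yorke, 2001; Papini and Zanolin, 2004). The difficulty here is that $\varphi$ is unknown. We overcome it by locating two points of the path at which the step can be controlled for every $\varphi$.

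PROPOSITION 4. *Let $i\to j$ be a transition. Every balanced crossing of $W_i$ has a subpath whose image under $x\mapsto x^+$ is a crossing of $W_j$.*

*Proof.* Parametrize the crossing by $s\in[0,1]$, with $s=0$ on the outer side and $r_i=0$ at $s=1$.

*A point with a short step.* Let $R$ be the largest value taken along the path by any $r_k$ with $k\in I_i\setminus\{i\}$. By (4),

$$R=O\Big(\frac{\|\ell_i\|}{K\min N}\Big),\qquad\text{whereas}\qquad r_i\ge\frac{\delta\|\ell_i\|}{2\Lambda\min N}\ \text{ at }s=0 .$$

For large $K$ the latter exceeds $R$, so $r_i$ takes every value in $[0,R]$ along the path. Choose $s_0$ at which $r_i$ equals a maximizer of $\varphi$ over $[0,R]$. At $s_0$ the weight $p_i$ is the largest one, so $p_i\ge1/4$. By (5) and (4), $\|\ell\|\ge c\|\ell_i\|$ and $\sum_kp_k\rho_k=O(\delta\|\ell_i\|)$. Using (5) again, we obtain $w^+=w+O(\delta)$ at $s_0$.

*The polar angle of the image.* We have $\arg\ell\in[\theta_i+\pi/2,\,5\pi/4]$ if $i\ge3$, and $\arg\ell\in[-3\pi/4,\,0]$ if $i=2$. Since $\ell^\top w^+>0$, the vector $w^+$ has a polar angle $\theta(s)$ in

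$$(\theta_i,\ 7\pi/4)\ \text{ if } i\ge3,\qquad(-5\pi/4,\ \pi/2)\ \text{ if } i=2 .$$

These fixed intervals are shorter than $2\pi$. Hence $\theta(s)$ is continuous, and $\theta(s_0)=\theta_i+O(\delta)$.

*The case $i\in\{2,3\}$.* At $s=1$ we have $p=e_1$. So $\theta(1)<-\pi/4$ if $i=2$, and $\theta(1)>3\pi/4$ if $i=3$. Therefore $\theta$ runs, on some subinterval of $[s_0,1]$, from one end of $[\theta_j-\delta,\theta_j+\delta]$ to the other without leaving it. By Lemma 3 the image of this subinterval lies in $S_j$. It joins the outer side to a point with $r_j<0$.

*The case $i\in\{4,5\}$.* Here $\theta(s_0)<\theta_j-\delta$. At $s=1$ the target $p$ is supported in $I_j$, so $\theta(1)>\theta_j$. Start at the last $s\in[s_0,1]$ with $\theta(s)=\theta_j-\delta$, and continue until $\theta$ reaches $\theta_j+\delta$ or $s$ reaches $1$. By Lemma 3 the image lies in $S_j$, and it starts on the outer side.

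We claim that $r_j<0$ at its end. This is clear if the end lies on the opposite side. Otherwise $s=1$, and

$$\sum_{k\in I_j}p_kr_k(x^+)=0 .$$

By (3), all terms with $k\ne j$ are nonnegative, and the term with $k=1$ is positive. The claim follows.

In both cases, follow the image from the outer side up to the first zero of $r_j$. This is a crossing of $W_j$. □

An *itinerary* is an infinite sequence $i_0,i_1,\dots$ obtained by concatenating *short loops* $(2,3)$ and *long loops* $(2,5,4,3)$ in any order. Let $\Gamma$ be the segment in the relative interior of $\Delta$ consisting of the points proportional to

$$\big(K,\ 1+t/K,\ 1+1/K,\ K^{-4},\ K^{-4},\ 1\big),\qquad |t|\le2\delta .$$

PROPOSITION 5. *For every itinerary there is $x^0\in\Gamma$ with $x^\nu\in W_{i_\nu}$ for all $\nu$. Along this trajectory,*

$$K+\nu/4\le N_\nu\le2K+C_0\nu. \tag{7}$$

*Proof.* On $\Gamma$ we have $K<N<2K$ and $w=(t,1)+O(1/K)$. So some compact subsegment $\Gamma_0$ is a crossing of $W_2$.

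Suppose that on a compact subsegment $\Gamma_\nu$ the iterates $x^0,\dots,x^\nu$ follow the itinerary, and that $x^\nu$ traces a crossing of $W_{i_\nu}$. At least one third of the symbols $i_0,\dots,i_{\nu-1}$ equal $2$ or $3$. By Lemmas 2 and 3, (7) therefore holds on $\Gamma_\nu$, so the crossing is balanced. Proposition 4 now provides $\Gamma_{\nu+1}\subseteq\Gamma_\nu$. Take $x^0\in\bigcap_\nu\Gamma_\nu$. □

THEOREM 6. *Fix a sufficiently large $K$ and consider the concave StQP (1). The following hold for every continuous weight function.*

*(a) For uncountably many $x^0\in\Gamma$ the sequence $(x^\nu)$ does not converge, although $f(x^\nu)=-1-O(1/\nu)$.*

*(b) For every positive sequence $\varepsilon_\nu\to0$ there is $x^0\in\Gamma$ such that $x^\nu\to x^*=(K,1,1,0,0,0)/(K+2)$, but $\|x^\nu-x^*\|\ge\varepsilon_\nu$ for all large $\nu$.*

*Proof.* Take a trajectory from Proposition 5. Since $w$ is bounded, (7) shows that $x_6^\nu$ and $Lx^\nu$ are $O(1/\nu)$. This gives the estimate for $f(x^\nu)$.

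Let $k_\nu$ count the symbols $5$ among $i_0,\dots,i_{\nu-1}$. In each step, the quantity $N(x_4+x_5)$ increases by $T(p_4+p_5)$. This increase is zero for steps from $W_2$ or $W_3$. It is always at most $C_0$, and it is at least $cK^{-3}$ for steps from $W_5$. Together with (7) we obtain

$$c_K\,\frac{k_\nu}{\nu}\le x_4^\nu+x_5^\nu\le C_K\,\frac{k_\nu+1}{\nu}\qquad(\nu\ge1), \tag{8}$$

where the positive constants $c_K$ and $C_K$ depend only on $K$.

(a) Alternate blocks of short loops with blocks of long loops, with block lengths growing so fast that $\liminf k_\nu/\nu=0$ and $\limsup k_\nu/\nu=1/4$. By (8), $x^\nu_4+x^\nu_5$ has no limit. There are uncountably many such itineraries. They give distinct starting points, because the windows are disjoint.

(b) Let the frequency of long loops decrease so slowly that $k_\nu/\nu\to0$ but $k_\nu/(\nu\varepsilon_\nu)\to\infty$. Every accumulation point then satisfies $x_4=x_5=x_6=0$ and $Lx=0$, so it equals $x^*$. The lower bound in (8) gives the rest. □

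*Remark 1.* The proof treats one step at a time. Theorem 6 therefore remains true if step $\nu$ uses its own continuous weight function $\varphi_\nu$, for any sequence $(\varphi_\nu)$ fixed in advance. It also holds for all segments sufficiently close to $\Gamma$.

## 4. Non-convergence from most starting points

Theorem 6 does not say that the bad starting points have positive volume. If we give up concavity and let the instance depend on $\varphi$, they can fill nearly the whole simplex. The idea is to make the first line search end at the start of a bad trajectory.

THEOREM 7. *For every continuous weight function and every $n\ge29$ there is a StQP in $n$ variables whose iterates fail to converge for all starting points in a set $U\subset\Delta$. This set contains the barycentre and has relative volume at least $1-28/n$.*

*Proof.* Take a non-convergent trajectory $(x^\nu)$ from the proof of Theorem 6(a) whose itinerary begins with two short loops. Put $y=x^0$. We first show that

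$$y^\top r(x^\nu)\le0\quad\text{for all }\nu. \tag{9}$$

For $\nu=0$ equality holds. It also holds for $\nu=1$, because $x^1$ is a proper convex combination of $y$ and $p(y)$, and both $x^1$ and $p(y)$ are orthogonal to $r(x^1)$. In general, (2) gives

$$\begin{aligned}N_0N_\nu\,y^\top r(x^\nu)&=\frac{N_0}{N_\nu}\big(1+\|w^\nu\|^2\big)-1-(w^0)^\top w^\nu-(N_\nu-N_0)\\&\le\|w^\nu\|^2-(w^0)^\top w^\nu-(N_\nu-N_0).\end{aligned}$$

Recall that $\|w^\nu\|^2\le\exp(0.4)<3/2$. For $\nu=2,3$ we have $(w^0)^\top w^\nu\ge-O(\delta)$, and $N_\nu-N_0\ge8/5$ by Lemma 3. For $\nu\ge4$ we have $N_\nu-N_0\ge16/5>3$. This proves (9).

Let $V$ be the $6\times n$ matrix with columns $e_1,\dots,e_5,y,\dots,y$. In $\mathbb R^n$ put $a=e_1+\dots+e_5$ and

$$H=-e_n(e+2a)^\top-(e+2a)e_n^\top,\qquad A'=V^\top AV+MH,$$

where $M$ is large. For $z$ in the standard simplex of $\mathbb R^n$ write $q=a^\top z$ and $s=z_n$. The objective is $f(Vz)-M(2s+4sq)$, and

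$$r'_j(z)=(Ve_j)^\top r(Vz)+M\cdot\begin{cases}s(4q-1),& j\le5,\\ s(4q+1),&5<j<n,\\ s-1-2q(1-2s),& j=n.\end{cases} \tag{10}$$

Let $U=\{z: q\le1/5,\ n^{-2}\le s\le1/2\}$. It contains the barycentre. Under the uniform distribution, $q$ and $s$ have means $5/n$ and $1/n$, and $s<n^{-2}$ has probability at most $1/n$. By Markov's inequality, the complement of $U$ has relative volume at most $(25+2+1)/n$.

Let $z\in U$. For large $M$, the positive numbers in (10) are exactly those with $5<j<n$, and they are all equal. So the target is $b=(e_6+\dots+e_{n-1})/(n-6)$. Along the segment from $z$ to $b$, parametrized by $[0,1]$, the term $-M(2s+4sq)$ has slope at least $2M/n^2$. For large $M$ the objective therefore increases along the whole segment. The ray leaves the simplex at $b$. Hence $z^1=b$ and $Vz^1=x^0$.

Now suppose that $z^{\nu+1}_n=0$ and $Vz^{\nu+1}=x^\nu$. By (9) and (10), $r'_j=r_j(x^\nu)$ for $j\le5$ and $r'_j\le0$ for $j>5$, provided $M$ is large. So $V$ maps the new target to $p(x^\nu)$. On the face $s=0$ the objective equals $f\circ V$, and by Lemma 1 the two line searches agree.

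By induction, $Vz^{\nu+1}=x^\nu$ for all $\nu$. Hence $(z^\nu)$ does not converge. □

## 5. The truncated sign function

The remaining example of Bomze (2002) is $\varphi(t)=[\operatorname{sign}t]_+$. It is discontinuous, so Proposition 4 does not apply. Here non-convergence arises from hysteresis: there are two zigzag patterns, and each drives the iterates to a place where the other takes over.

THEOREM 8. *Let $\lambda=(20,0,-19,-100,0)$ and $\alpha=(12,30,12,230,0)$. Consider the StQP in five variables with objective*

$$f(x)=-(\lambda^\top x)^2-2x_5\,\alpha^\top x .$$

*With the truncated sign function, the iterates fail to converge for all starting points in a nonempty, relatively open subset of $\Delta$.*

*Proof.* Put $N=1/x_5$, $w=N\lambda^\top x$, and $\kappa=-Nf(x)=2\alpha^\top x+w^2/N$. Then

$$Nr_j(x)=\kappa-\alpha_j-\lambda_jw\qquad(j\le4).$$

We work in the region where $38\le\kappa\le41$, $|w|\le70$ and $N$ is large. There $r_5<0$ and $Nr_2\ge8$. The target $p$ is uniform on its support and is of one of four types. We write $\bar\lambda=\lambda^\top p$ and $\bar\alpha=\alpha^\top p$.

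| Type | Range of $w$ | Support | $\bar\lambda$ | $\bar\alpha$ |
|---|---|---|---|---|
| 1 | $w\le-\frac{\kappa-12}{19}$ | $\{1,2\}$ | $10$ | $21$ |
| 2 | $-\frac{\kappa-12}{19}<w<\frac{\kappa-12}{20}$ | $\{1,2,3\}$ | $1/3$ | $18$ |
| 3 | $\frac{\kappa-12}{20}\le w\le\frac{230-\kappa}{100}$ | $\{2,3\}$ | $-19/2$ | $21$ |
| 4 | $w>\frac{230-\kappa}{100}$ | $\{2,3,4\}$ | $-119/3$ | $272/3$ |

As in Lemma 2, $x^+=(Nx+Tp)/(N+T)$, now with

$$T=\frac{\kappa-\bar\alpha-\bar\lambda w}{\bar\lambda^2-(\bar\alpha+\bar\lambda w)/N}.$$

The numerator is at least $8/3$, so $T$ lies between two positive constants. Further,

$$w^+=w+T\bar\lambda=\frac{\kappa^+-\bar\alpha}{\bar\lambda},\qquad N^+\kappa^+-N\kappa=2T\bar\alpha+(w^+)^2-w^2. \tag{11}$$

In particular, $\kappa^+-\kappa=O(1/N)$. As long as $\kappa^+\in[38,41]$, we have $|w^+|\le69$. Comparing (11) with the table then gives the following rules, where $\kappa_*=6868/179\approx38.37$.

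- Type 1 is followed by type 3 if $\kappa^+\le40$, and by type 4 otherwise.
- Type 3 is followed by type 1.
- Type 4 is followed by type 2 if $\kappa^+>\kappa_*$, and by type 3 otherwise.
- Type 2 is followed by type 4.

Consider a pair of steps of types $(3,1)$ after a step of type 1, or of types $(2,4)$ after a step of type 4. Mark the data of the second step by a prime. By (11), $w$ returns to its previous value up to $O(1/N)$. So $T\bar\lambda+T'\bar\lambda'=O(1/N)$, and over the pair $\kappa$ changes by

$$\frac{T+T'}{N+T+T'}\Big(\bar\kappa-\kappa+O(1/N)\Big),\qquad\text{where}\quad\bar\kappa=2\,\frac{|\bar\lambda'|\bar\alpha+|\bar\lambda|\bar\alpha'}{|\bar\lambda|+|\bar\lambda'|}.$$

For pairs $(3,1)$ we get $\bar\kappa=42$. For pairs $(2,4)$ we get $\bar\kappa=3349/90<37.3$.

Start at any point with $N$ large, $39<\kappa<40$ and $-2<w<-3/2$, so that the first step is of type 1. These points form an open set. It is nonempty because $\alpha^\top x$ takes the values $12$ and $30$ on the polygon $\{x\in\Delta:x_5=0,\ \lambda^\top x=0\}$, and hence the value $19.75$ in its relative interior.

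Since $N$ grows linearly, $\sum_\nu1/N_\nu$ diverges. The pairs $(3,1)$ therefore raise $\kappa$ until it exceeds $40$. After one step of type 4, the pairs $(2,4)$ lower $\kappa$ until it is at most $\kappa_*$. Then the pairs $(3,1)$ resume, and so on. Each threshold is overshot by $O(1/N)$ only, so the trajectory stays in our region.

Thus $2\alpha^\top x^\nu$ has upper limit $40$ and lower limit $\kappa_*$, and $(x^\nu)$ does not converge. □

## 6. Conclusion

With exact line search, no continuous weight function gives Bomze's ascent method the unconditional convergence of the replicator dynamics, not even on concave problems. The truncated sign function does not give it on general StQPs either. In all our examples the objective values still tend to the optimum, so the bounds needed in branch-and-bound are not affected. What fails is the identification of a single solution.

We do not know whether a concave instance can have bad starting points of positive volume for $\varphi(t)=t_+$, nor whether six variables are needed in Theorem 6.
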